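\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\bnd}{\mathrm{bnd}}
\newcommand{\tO}{\widetilde{O}}

\title{Better Update than Rescan:\\ Tight Bounds for Rule Boosting in Subpolynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal rule boosting prunes its search with a tight bound: the largest value of the second-order boosting objective on any subset of the data points that a rule covers. Boley, Teshuva, Le Bodic, and Webb showed that this bound can be computed by a linear scan of the presorted points. However, the scan is repeated for every rule, even when two rules differ in a single point. We show that the bound of a set of at most $n$ points can be maintained exactly, under insertions and deletions, in deterministic worst-case time $2^{\sqrt{2\log_2 n}}\log^{O(1)}n=n^{o(1)}$ per operation. The cost of bounding all threshold refinements of a rule therefore drops from quadratic to almost linear in its coverage. We also give a matching reduction. Any improvement of the constant $\sqrt2$ in the exponent would yield a polynomial speed-up for batches of online $(\min,+)$ matrix-vector products, and polylogarithmic time would yield $(\min,+)$ matrix multiplication in almost quadratic amortized time. In contrast, comparing the bound with a fixed threshold takes $O(\log^2 n)$ time per operation.
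\end{abstract}

\section{Introduction}

Optimal rule boosting builds small additive rule ensembles by finding, in each round, a conjunction that exactly maximizes the second-order gradient boosting objective. Its branch-and-bound search rests on the main theorem of Boley et al.~\cite{boley}: after presorting, the best objective value among all subsets of $m$ covered points can be found in time $O(m)$. However, the search needs this bound for many sets that are almost equal. A single numeric feature refines a rule in up to $2m$ ways, and bounding these refinements one by one takes time $\Theta(m^2)$. It is not obvious how to share this work, because one new point shifts all later prefix sums in the sorted order, and the objective is not linear in these sums.

This paper shows that (i) \emph{the tight bound can be maintained exactly in time $2^{\sqrt{2\log n}}\log^{O(1)}n$ per inserted or deleted point}, and that (ii) \emph{this exponent is optimal, including its constant, unless batches of online $(\min,+)$ products can be computed polynomially faster than by the naive method}. All logarithms are binary.

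\subsection{Related Work}

\emph{Tight optimistic estimators} come from pattern mining and subgroup discovery~\cite{morishita,grosskreutz}. For the objective of Chen and Guestrin~\cite{chen}, Boley et al.~\cite[Thm.~3.1]{boley} prove that some optimal subset is a prefix or a suffix in the order of the ratios of first to second loss derivatives. The same principle underlies linear-time subset scanning~\cite{neill}. Later work on rule boosting~\cite{yang} still scans the covered points for each bound. We know of no earlier exact method with subpolynomial update time.

\emph{Dynamic convex hulls} provide our starting point. Overmars and van Leeuwen~\cite{ovl} maintain a planar hull by storing, at each node of a search tree, the bridge between the hulls of its children. Tatti~\cite{tatti} applies this to ROC curves, where, as here, an update translates a whole suffix of cumulative sums. Lower envelopes under hinge updates and slope queries are studied in~\cite{shenbao}. Planar hulls suffice to compare the boosting bound with a fixed threshold (Sec.~\ref{sec:search}), but its value leads to extreme-point queries in three dimensions. Chan's structure for such queries~\cite{chan} changes one point at a time, whereas one of our updates can move all points. The standard remedy of cutting the list into rigid pieces gives an update time of about $\sqrt n$.

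We borrow two further ideas. The first is that of a \emph{compact Voronoi diagram}, due to McAllister, Kirkpatrick, and Snoeyink~\cite{mks}, which saves space by narrowing a query to two candidate sites instead of one. Related ray tests for points in convex position appear in~\cite{aronov}. The second is Megiddo's \emph{parametric search}~\cite{megiddo}, which we use to build such diagrams without reading most of the points.

\emph{Conditional lower bounds} for dynamic problems are often based on online matrix-vector multiplication (OMv)~\cite{hkns}. Our reduction starts from many independent instances of its $(\min,+)$ version. Offline $(\min,+)$ matrix multiplication was recently shown to be truly subcubic~\cite{avw}. To our knowledge, there is neither an almost quadratic offline algorithm nor a polynomial speed-up in the online setting, even when amortizing over independent instances.

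\subsection{Contributions}

\begin{enumerate}
\item As main result, we maintain the tight bound and an optimal subset in worst-case time $2^{\sqrt{2\log n}}\log^{O(1)}n$ per operation (Thm.~\ref{thm:main}). The structure is deterministic, has linear size, and accepts the regularization parameter at query time.
\item We compute the exact bounds of all threshold refinements of a rule that covers $m$ points with $d$ features in time $dm^{1+o(1)}$, instead of $O(dm^2)$ (Cor.~\ref{cor:sweep}). We also adapt~\cite{ovl} to test the bound against a fixed threshold with update time $O(\log^2 n)$ (Prop.~\ref{prop:fixed}).
\item We give a reduction from batches of online $(\min,+)$ products that matches the exponent $\sqrt{2\log n}$ (Thm.~\ref{thm:lower}).
\end{enumerate}
The algorithmic results are unconditional. The optimality statement is conditional, and Sec.~\ref{sec:lower} describes its scope.

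\section{Tight Bounds for Rule Boosting}

We count arithmetic operations and comparisons at unit cost. Throughout, $n\ge2$ is an upper bound on the number of data points, and $\tO$ hides factors $\log^{O(1)}n$.

\subsection{Objective Function}

In a boosting round, each data point $i$ has \defemph{gradient statistics} $g_i\in\R$ and $h_i>0$, the first and second derivative of its loss. The \defemph{extent} of a rule is the set of points it covers. For a regularization parameter $\lambda\ge0$, the objective of an extent $J$ and the \defemph{tight bound} of an extent $I$ are
\[
\obj(J)=\frac{\bigl(\sum_{i\in J}g_i\bigr)^2}{\lambda+\sum_{i\in J}h_i},
\qquad
\bnd(I)=\max\{\obj(J):J\subseteq I\},
\]
with $\obj(\emptyset)=0$. We omit a normalizing factor that does not depend on $J$. Let $I_+$ and $I_-$ list the points of $I$ with $g_i>0$ and $g_i<0$, respectively, by increasing $h_i/|g_i|$, with ties broken arbitrarily. We recall the known structural result with a short proof.

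\begin{proposition}[Boley et al.~\cite{boley}]\label{prop:prefix}
The value $\bnd(I)$ is attained by a prefix of $I_+$ or of $I_-$.
\end{proposition}
\begin{proof}
We have $\obj(J)=\max_{w\in\R}\{\sum_{i\in J}(2wg_i-w^2h_i)-\lambda w^2\}$. Take an optimal pair $(J,w)$. Replacing $J$ by $\{i\in I:2wg_i>w^2h_i\}$ does not decrease the expression, and this set is a possibly empty prefix of one of the two lists.
\end{proof}

We keep the two lists separately, negate the gradients in $I_-$, and ignore points with $g_i=0$. It therefore suffices to treat a single nonempty list with positive gradients.

\subsection{Geometric Form}

Number the list $1,\dots,m$ and define the \defemph{prefix points}
\[
(x_k,y_k)=(g_1+\dots+g_k,\;h_1+\dots+h_k),
\]
so that $0<x_1<\dots<x_m$. For a \defemph{slope} $a\in\R$ and a \defemph{curvature} $s\in\R$ let
\[
\ell_k(a,s)=y_k-ax_k-sx_k^2 .
\]
An index that minimizes $\ell_k(a,s)$ is a \defemph{winner} at $(a,s)$. By Prop.~\ref{prop:prefix}, the bound is $\max_k x_k^2/(\lambda+y_k)$. Its reciprocal is thus the unique root of the strictly decreasing function
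\begin{equation}\label{eq:root}
s\mapsto\lambda+\min_k\ell_k(0,s),
\end{equation}
and every winner at this root gives an optimal prefix.

A contiguous sublist has its own prefix points and functions $\ell'_k$. If the statistics preceding it sum to $(X,Y)$, called its \defemph{offset}, then on this sublist
\begin{equation}\label{eq:offset}
\ell_k(a,s)=\ell'_k(a+2sX,s)+Y-aX-sX^2 .
\end{equation}
Hence a structure that finds winners in a sublist remains usable when the offset changes.

\section{An Efficient Dynamic Bounding Function}

We store the list in the leaves of a weight-balanced binary search tree~\cite{nr,bm}. In such a tree, each child holds at least a quarter of the leaves of its parent, the height is $O(\log n)$, and an insertion or deletion changes the subtrees of only $O(\log n)$ nodes. We identify a node $v$ with its sublist. It stores its size $|v|$ and the sums of its statistics, from which offsets are accumulated during a descent. All further information at $v$ is in the coordinates of $v$ and depends only on its subtree.

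We combine two techniques: (i) small tables that send the search for a winner either to one child or to two much smaller descendants, and (ii) a way to rebuild each table entry at roughly the cost of one such search.

\subsection{Bridge Tables}

The tables rely on the following relation between winners at different curvatures.

\begin{lemma}\label{lem:closer}
Let $s'<s$, let $k$ win at $(a,s)$, and put $\xi=(a'-a)/(2(s-s'))$. Every winner $k'$ at $(a',s')$ satisfies
\[
|x_{k'}-\xi|\le|x_k-\xi| .
\]
In particular, $k$ does not lie strictly between two winners at $(a',s')$.
\end{lemma}
\begin{proof}
For every index $j$,
\[
\ell_j(a',s')=\ell_j(a,s)+(s-s')\bigl((x_j-\xi)^2-\xi^2\bigr).
\]
The first claim follows from $\ell_{k'}(a',s')\le\ell_k(a',s')$ and $\ell_{k'}(a,s)\ge\ell_k(a,s)$. For the second, a number strictly between two others is strictly closer to $\xi$ than at least one of them.
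\end{proof}

Fix an inner node $v$ with indices $1,\dots,m$, left child $L$, and right child $R$. For a descendant $u$ write $F_u(a,s)=\min_{k\in u}\ell_k(a,s)$, in the coordinates of $v$. All $x$-coordinates in $L$ are smaller than those in $R$. So $F_L-F_R$ is a continuous piecewise linear function of $a$ with positive slopes, and it has a unique root $\alpha(s)$. The child $L$ contains a winner if $a\le\alpha(s)$, and $R$ contains one if $a\ge\alpha(s)$.

A \defemph{bridge} at $s$ is a pair $(i,j)\in L\times R$ of winners at $(\alpha(s),s)$. Bridges exist for every $s$, and each of them satisfies
\begin{equation}\label{eq:alpha}
\alpha(s)=\frac{y_j-y_i}{x_j-x_i}-s(x_i+x_j).
\end{equation}
By Lemma~\ref{lem:closer}, bridges are nested: if $(i',j')$ is a bridge at $s'$ and $(i,j)$ is one at $s>s'$, then $i\le i'<j'\le j$. For sufficiently negative $s$, the points $(x_k,y_k-sx_k^2)$ form a strictly convex chain, and the only bridge is $(|L|,|L|+1)$. For sufficiently large $s$ they form a strictly concave chain, and the only bridge is $(1,m)$.

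Suppose that $v$ is partitioned into proper descendants, called its \defemph{blocks}. A \defemph{boundary} is an index $c\ne|L|$ such that $c$ and $c+1$ lie in different blocks. A bridge $(i,j)$ \defemph{spans} $c$ if $i\le c<j$. By the preceding paragraph, every boundary has a finite \defemph{critical curvature} $s_c$ such that no bridge at $s<s_c$ spans $c$ and every bridge at $s>s_c$ does. The critical curvatures cut the real line into open intervals. Within one interval all bridges span the same boundaries, and so have their endpoints in the same two blocks.

The \defemph{bridge table} of $v$ lists the distinct critical curvatures in order. For each such value $\hat s$ it stores a pair $(i,j)$ that is a bridge throughout some interval $(\hat s-\varepsilon,\hat s]$, together with $x_i$, $x_j$, $\alpha(\hat s)$, and the blocks of $i$ and $j$ with their offsets. It also stores the first and the last block with their offsets. We construct these entries in Sec.~\ref{sec:maintain}. Given $(a,s)$, the table selects descendants of $v$ as follows.

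\begin{quote}
\textbf{Routing rule.}
\begin{enumerate}
\item If no stored curvature is at least $s$, select the first and the last block and stop.
\item Take the smallest stored $\hat s\ge s$ and its pair $(i,j)$. Put $\delta=\hat s-s$.
\item If $a\le\alpha(\hat s)+2\delta x_i$, select $L$. Otherwise, if $a\ge\alpha(\hat s)+2\delta x_j$, select $R$. Otherwise select the blocks of $i$ and $j$.
\end{enumerate}
\end{quote}

\begin{lemma}\label{lem:route}
One of the selected descendants contains a winner of $v$ at $(a,s)$.
\end{lemma}
\begin{proof}
In step 1, choose $s'<s$ above all critical curvatures. A bridge at $s'$ spans all boundaries, so it joins the first block to the last. By Lemma~\ref{lem:closer}, no winner at $(a,s)$ lies strictly between its endpoints.

In step 3 with $\delta=0$, the rule compares $a$ with $\alpha(s)$ and selects a correct child. Let $\delta>0$, let $k$ win at $(a,s)$, and put $\xi=(a-\alpha(\hat s))/(2\delta)$. As $i$ and $j$ both win at $(\alpha(\hat s),\hat s)$, Lemma~\ref{lem:closer} gives
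\[
|x_k-\xi|\le\min\{|x_i-\xi|,|x_j-\xi|\}.
\]
If $\xi\le x_i$, this forces $k\le i$, so $k\in L$. If $\xi\ge x_j$, it forces $k\ge j$, so $k\in R$. Otherwise it forces $i\le k\le j$. In this last case, $s$ lies in the open interval whose upper end is $\hat s$. Choose $s'<s$ in the same interval and a bridge $(i',j')$ at $s'$. Then $i'$ is in the block of $i$, and $j'$ is in the block of $j$. By Lemma~\ref{lem:closer}, $k$ is not strictly between $i'$ and $j'$. Hence $i\le k\le i'$ or $j'\le k\le j$, and $k$ lies in a selected block.
\end{proof}

\subsection{Table Maintenance}\label{sec:maintain}

Smaller blocks make searches cheaper but tables longer. Since searches cost more near the root, we use shorter tables there. Put
\[
K=\bigl\lceil\sqrt{2\log n}\,\bigr\rceil,\qquad n_0=\lceil\log n\rceil,\qquad n_r=2^{K-r+1}n_{r-1}\quad(1\le r\le K).
\]
Then $n_K\ge2^{K(K+1)/2}\ge n$. The \defemph{layer} of a node $v$ is the least $r$ with $|v|\le n_r$. Nodes of layer $0$ have no table. The blocks of a node of layer $r\ge1$ are its maximal descendants of size at most $n_{r-1}$. The parent of a block has size greater than $n_{r-1}$, so the block has size greater than $n_{r-1}/4$. The number of blocks is therefore at most
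\begin{equation}\label{eq:blocks}
4|v|/n_{r-1}\le2^{K-r+3}.
\end{equation}

To build the tables we run searches with unknown parameters. Call a procedure with a constant number of real parameters \defemph{affine of cost $W$}, where $W\le n^{O(1)}$, if it performs $\tO(W)$ operations, accesses its parameters only by asking for the signs of affine functions of them, and asks these questions in $\tO(1)$ batches. The questions of a batch may depend on the answers to earlier batches. We use parametric search in the form of Lemma~\ref{lem:parametric} in the appendix: if such a procedure outputs a bit that switches from $0$ to $1$ as one parameter $t$ passes a value $t^*$, then $t^*$ and the output just below $t^*$ can be found by an affine procedure of cost $W$ in the remaining parameters.

\begin{theorem}\label{thm:main}
There is a deterministic data structure for an initially empty set $I$ of at most $n$ data points that supports each of the following operations in worst-case time $2^{\sqrt{2\log n}}\log^{O(1)}n$:
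\begin{enumerate}
\item insert a point with arbitrary statistics $g\in\R$ and $h>0$;
\item delete a point;
\item given $\lambda\ge0$, return $\bnd(I)$ and a prefix of $I_+$ or $I_-$ that attains it, specified by its sign and length.
\end{enumerate}
Between operations, the structure occupies space linear in $|I|$.
\end{theorem}
\begin{proof}
\emph{Finding a winner.} To find a winner of a node of layer $r$ at $(a,s)$, apply the routing rule recursively, converting parameters by~\eqref{eq:offset}, until nodes of layer $0$ are reached. By Lemma~\ref{lem:route} and induction, one of these nodes contains a winner. Find it by a knockout tournament among all their points.

Each routing step selects either one node of no greater layer or two nodes of smaller layer. Hence at most $2^r$ nodes of layer $0$ are reached, each by a path of length $O(\log n)$, and each with at most $n_0$ points. Advance all paths simultaneously. A routing step is a binary search followed by two comparisons, so routing needs $O(\log^2n)$ batches. The tournament needs another $O(\log n)$. All comparisons are affine in $(a,s)$. Thus the winner search is affine of cost $2^r$.

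\emph{Finding a bridge.} Let $v$ have layer $r\ge1$, and suppose that the tables of its proper descendants are correct. Given $(a,s)$, find a winner $i$ within $L$ and a winner $j$ within $R$. Output $(i,j)$ and the bit indicating $\ell_i(a,s)>\ell_j(a,s)$. This procedure is affine of cost $2^r$, and its bit switches at $a=\alpha(s)$. Lemma~\ref{lem:parametric} yields a pair that attains $F_L$ and $F_R$ for all $a$ slightly below $\alpha(s)$. By continuity it is a bridge at $s$. So a bridge can be found by an affine procedure of cost $2^r$ with parameter $s$.

\emph{Building a table.} Enumerate the blocks of $v$ and their offsets by traversing the part of the subtree above them. For each boundary $c$, extend the bridge procedure by the bit indicating that its output spans $c$. This bit switches at $s_c$. A second application of Lemma~\ref{lem:parametric} finds, in time $\tO(2^r)$, the value $s_c$ and a pair that is a bridge for all $s$ slightly below it. By~\eqref{eq:alpha} and continuity, this pair is also a bridge at $s_c$, and it determines $\alpha(s_c)$. Locate the blocks of its endpoints by binary search. Finally, sort the entries and keep one for each distinct curvature. By~\eqref{eq:blocks}, the whole table takes time
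\[
2^{K-r+3}\cdot\tO(2^r)=\tO(2^K),
\]
regardless of the layer.

\emph{Updates.} Insert or delete the leaf and rebalance the tree. Then recompute, from the bottom up, the information at the $O(\log n)$ nodes whose subtrees have changed. All other tables remain correct. The total time is $\tO(2^K)$.

\emph{Queries.} Given $s$, find a winner $k$ of the root at $(0,s)$, and output $k$ and the bit indicating $\lambda+\ell_k(0,s)<0$. The bit switches at the root $s^*$ of~\eqref{eq:root}. Lemma~\ref{lem:parametric} finds $s^*$ and an index that wins just below $s^*$, hence also at $s^*$, in time $\tO(2^K)$. This gives the value $1/s^*$ and an optimal prefix of the list. Return the better of the answers for $I_+$ and $I_-$, where an empty list contributes $0$.

\emph{Space.} By~\eqref{eq:blocks}, the table of $v$ has size $O(|v|/n_0)$. Nodes of equal depth are disjoint, and there are $O(\log n)=O(n_0)$ depths. So all tables together have size $O(|I|)$.
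\end{proof}

\subsection{Use in Branch-and-Bound Search}\label{sec:search}

The base learner of~\cite{boley} computes and stores a bound for each promising refinement of the current rule. For numeric data, a refinement adds a condition ``feature $\le t$'' or ``feature $>t$''.

\begin{corollary}\label{cor:sweep}
Let a rule cover $m\ge2$ points with $d$ numeric features. The objective values and tight bounds of all extents obtained by adding one threshold condition can be computed in total time
\[
dm\,2^{\sqrt{2\log m}}\log^{O(1)}m=dm^{1+o(1)} .
\]
\end{corollary}
\begin{proof}
For each feature and each of the two directions, sort the covered points by that feature. Insert them in this order into the structure of Thm.~\ref{thm:main} with $n=m$, and query it after each group of equal feature values. Running sums give the objective values.
\end{proof}

These are the same numbers that the linear scan returns, so all pruning decisions and approximation guarantees of the search are preserved. The refined extents need not be written out, because they are prefixes of the sorted feature lists.

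If we only want to know whether the bound exceeds a fixed incumbent value, then a single curvature matters and one bridge per node is enough. The following is an adaptation of~\cite{ovl}, with offsets handled as in~\cite{tatti}.

\begin{proposition}\label{prop:fixed}
For a fixed $\tau>0$, one can support insertions and deletions in worst-case time $O(\log^2n)$ and decide whether $\bnd(I)>\tau$ in time $O(\log n)$.
\end{proposition}
\begin{proof}
Fix $s=1/\tau$ and drop it from the notation. Each inner node $v$ stores its root $\alpha_v$ and the minimum of its functions $\ell_k$ there. Both convert to the coordinates of an ancestor by~\eqref{eq:offset}. One descent finds a winner $k$ at slope $0$, and the bound exceeds $\tau$ exactly if $\lambda+\ell_k(0)<0$.

To recompute $\alpha_v$, keep descendants $u$ and $w$, initially $L$ and $R$, such that $F_u(\alpha_v)=F_L(\alpha_v)$ and $F_w(\alpha_v)=F_R(\alpha_v)$. The function $P(a)=F_u(a)+ax_{|L|}$ is nondecreasing, the function $Q(a)=F_w(a)+ax_{|L|}$ is strictly decreasing, and they cross at $\alpha_v$. Let $a_u$ and $a_w$ be the stored roots of $u$ and $w$ in the coordinates of $v$. If just one of the nodes is a leaf, use the root of the other for both, since a leaf can be evaluated anywhere.

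If $P(a_u)\le Q(a_w)$, then $P\le Q$ at $\min\{a_u,a_w\}$, so $\alpha_v$ is at least this minimum. Replace an inner node attaining the minimum by its right child. Otherwise $P>Q$ at $\max\{a_u,a_w\}$, so $\alpha_v$ is below this maximum. Replace an inner node attaining the maximum by its left child. Both moves preserve the invariant. After $O(\log n)$ moves, two leaves remain and form a bridge. An update repeats this at $O(\log n)$ nodes.
\end{proof}

\section{Optimality}\label{sec:lower}

In view of Prop.~\ref{prop:fixed}, one might expect polylogarithmic time for the exact value as well. This section gives evidence that the running time of Thm.~\ref{thm:main} is the right one.

\paragraph{Setting}
The \defemph{$(\min,+)$ product} of a matrix $A$ and a vector $b$ has the entries $\min_j(A[i,j]+b[j])$. For an integer $D\ge1$ put
\[
N=2^D,\qquad M=2^{D(D-1)/2},\qquad E=N^D,\qquad n=MN^2=2^{D(D+3)/2}.
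\]
In the \defemph{batched online product problem} we are given $M$ matrices of size $N\times N$, followed by at least $N$ rounds. Each round supplies one vector per matrix, and all $M$ products must be returned before the next round. All entries are integers in $[0,E]$. The naive method takes time $\Theta(N^2)$ per product. Note that
\[
D\le\sqrt{2\log n}\le D+3/2,
\]
so $\tO$ hides only powers of $\log N$.

\paragraph{Reduction}
We arrange for $N$ prefix points to tie for the optimum, up to small perturbations that encode a matrix row and a vector. A counter then passes the tie to the next $N$ points with only $O(D)$ updates on average.

\begin{theorem}\label{thm:lower}
Fix an integer $\lambda\ge0$. Suppose that insertions, deletions, and queries for $\bnd(I)$ can be supported in amortized time $T(n)\ge1$, on an initially empty set of at most $n$ points whose statistics are positive integers of $O(\log n)$ bits. Then the batched online product problem can be solved in amortized time $\tO(N\,T(n))$ per product. In particular:
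\begin{enumerate}
\item if $T(n)=O\bigl(2^{(1-\varepsilon)\sqrt{2\log n}}\bigr)$ for some $\varepsilon\in(0,1)$, then the time per product is $\tO(N^{2-\varepsilon})$;
\item if $T(n)=2^{o(\sqrt{\log n})}$, then $M$ independent $(\min,+)$ products of pairs of $N\times N$ matrices with entries in $\{0,\dots,E\}$ can be computed in amortized time $N^{2+o(1)}$ each.
\end{enumerate}
\end{theorem}
\begin{proof}
We use an intermediate \defemph{range problem}. There are $n$ fixed integer positions $t_1<\dots<t_n$, and position $k$ holds an affine function $a_kt+b_k$ with integer coefficients. An update adds such a function to a contiguous range of positions. A query with an integer $s$ returns $\min_k(st_k^2+a_kt_k+b_k)$. By Lemma~\ref{lem:range} in the appendix, after $n$ initial insertions each of these operations can be simulated by $O(1)$ operations on the tight bound, provided that all numbers are bounded by $n^{O(1)}$.

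\emph{Positions.} An \defemph{address} is a tuple $e=(e_1,\dots,e_D)$ of integers with $0\le e_j<2^j$. We use $e_{<D}$ to index the $M$ matrices, $e_D$ to index their rows, and $\sigma\in\{-1,1\}^D$ to index their columns. There are $n$ labels $(e,\sigma)$. Define
\[
w_j=4NE(16N^2)^{D-j},\qquad o_j(e_j)=(2^j+e_j)w_j,\qquad u_j=\sum_{i\ge j}\sigma_io_i(e_i),
\]
with $u_{D+1}=0$. The position of the label $(e,\sigma)$ is $u_1$. Since $o_i(e_i)\le2Nw_i$, a geometric sum gives
\begin{equation}\label{eq:tail}
\sum_{i>j}\max_{e_i}o_i(e_i)\le r_j:=\frac{w_j}{4N}.
\end{equation}
Distinct values of $\sigma_jo_j(e_j)$ differ by at least $w_j>2r_j$. So the positions are distinct and are ordered lexicographically by $(\sigma_1o_1(e_1),\dots,\sigma_Do_D(e_D))$. In particular, the labels with given $e_{<j}$ and $\sigma_{\le j}$ form a contiguous range, which we call an \defemph{arm} of level $j$. There are $N_j=\prod_{i\le j}2^i$ arms of level $j$. On each of them, $\sigma_ju_j$ is an affine function of the position with integer coefficients.

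\emph{Selecting an address.} Put $\pi_j(e_j)=o_j(0)/o_j(e_j)\in(1/2,1]$. For an address $f$ and a label $(e,\sigma)$ define
\begin{gather*}
s=\prod_{j}\pi_j(f_j),\qquad
c_j=o_j(0)\prod_{i<j}\pi_i(e_i)\prod_{i>j}\pi_i(f_i),\\
\Psi_f(e,\sigma)=su_1^2-2\sum_jc_j\sigma_ju_j,\qquad
C_f=s\sum_jo_j(f_j)^2 .
\end{gather*}
We claim that, for every $\sigma$,
\begin{equation}\label{eq:select}
\Psi_f(f,\sigma)+C_f=0
\qquad\text{and}\qquad
\Psi_f(e,\sigma)+C_f>2E\quad\text{if }e\ne f .
\end{equation}
Whenever $e_{<j}=f_{<j}$, we have $c_j=s\,o_j(f_j)$ and thus
\[
su_j^2-2c_j\sigma_ju_j+s\,o_j(f_j)^2=s\bigl(u_j-\sigma_jo_j(f_j)\bigr)^2=s\bigl(\sigma_j(e_j-f_j)w_j+u_{j+1}\bigr)^2 .
\]
If also $e_j=f_j$, the right side is $su_{j+1}^2$. For $e=f$, applying this for $j=1,\dots,D$ proves the first claim. Otherwise apply it up to the first $j$ with $e_j\ne f_j$. Using $s\ge1/N$, $c_i\le o_i(0)$, and~\eqref{eq:tail}, we obtain
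\[
\Psi_f(e,\sigma)+C_f\ge s(w_j-r_j)^2-2\sum_{i>j}c_i|u_i|
\ge\frac{w_j^2}{2N}-2r_j^2\ge\frac{w_j^2}{4N}\ge4NE^2>2E .
\]
This proves~\eqref{eq:select}.

Now add $A[e_D,\sigma]+b[\sigma]$ at the label $(e,\sigma)$, where $A$ is the matrix with index $e_{<D}$ and $b$ is its current vector. These terms lie in $[0,2E]$. By~\eqref{eq:select}, the minimum over all labels, increased by $C_f$, is entry $f_D$ of the product with index $f_{<D}$.

\emph{Integer coefficients.} All $|u_j|$ are at most $U=4Nw_1$. Multiply the whole expression by $Z=4(U^2+2DU)$, and round $Zs$ and all $Zc_j$ down to integers. This changes the value at any label by at most $U^2+2DU=Z/4$. The product entry is therefore recovered by dividing the minimum by $Z$, adding $C_f$, and rounding to the nearest integer. All integers involved are bounded by $2^{O(D^2)}=n^{O(1)}$, and each can be computed in time $\tO(1)$, with rounding done by binary search.

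\emph{Counting operations.} The matrix entries are loaded once, with $n=MN^2$ insertions. A vector entry is constant on an arm of level $D$, so replacing all vectors takes $N_D=MN$ range updates per round. In each round, enumerate the $N_D$ addresses $f$ as a mixed-radix counter in which $f_1$ changes fastest and $f_D$ slowest. For each address, make one query with curvature $\lfloor Zs\rfloor$.

The coefficient $c_j$ is constant on each arm of level $j$, and it depends on $f$ only through $f_{>j}$. These digits change once every $N_j$ addresses. At each change we replace the term $-2\lfloor Zc_j\rfloor\sigma_ju_j$ on each of the $N_j$ arms, using one range update per arm. Every level thus costs $N_D$ range updates per round. In total, a round takes $O(DMN)$ operations for its $M$ products. As there are at least $N$ rounds, this also pays for loading the matrices.

The first consequence follows from $\sqrt{2\log n}\le D+3/2$. For the second, supply the columns of the right-hand factors in $N$ successive rounds.
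\end{proof}

\paragraph{Scope}
If the batched online problem requires amortized time $N^{2-o(1)}$ per product, then the exponent $\sqrt{2\log n}$ in Thm.~\ref{thm:main} cannot be reduced by any constant factor. Under the much weaker assumption that it requires time $N^{1+\varepsilon}$ for some $\varepsilon>0$, the exponent still has the optimal order, and maintaining the value is harder than the test of Prop.~\ref{prop:fixed}. These are direct-sum assumptions: they concern the average cost over quasi-polynomially many unrelated matrices. We do not claim that they follow from the OMv conjecture. Also, the reduction uses deletions and freely chosen statistics. It does not cover insertion-only sequences or the constant second derivatives of the unweighted squared loss.

\section{Conclusions}

The tight bound of optimal rule boosting need not be recomputed from scratch. It can be maintained exactly in subpolynomial time per changed point, which makes bounding all threshold refinements of a rule almost linear in its coverage. A matching reduction explains the exponent $\sqrt{2\log n}$.

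The gain is in the cost of related bounds. A single isolated bound still requires reading its points, and the number of search nodes is unchanged. Moreover, the nested parametric search carries sizeable logarithmic factors, and we make no claim about running times on current benchmarks. A natural next question is whether the insertion-only sequences of Cor.~\ref{cor:sweep} admit polylogarithmic amortized time.

\appendix
\section{Technical Results}

The first lemma is Megiddo's technique~\cite{megiddo}, stated so that it can be nested and needs no general position assumption. Each application increases the hidden power of $\log n$. We nest it at most twice.

\begin{lemma}\label{lem:parametric}
Let $\mathcal A$ be an affine procedure of cost $W$ with parameters $(t,z)$, where $z$ may be absent. Suppose that its output contains a bit, and that for every $z$ there is a real number $t^*$ such that the bit is $0$ for $t<t^*$ and $1$ for $t>t^*$. Then there is an affine procedure of cost $W$ with parameter $z$ that returns
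\begin{enumerate}
\item an affine function whose value at the given $z$ is $t^*$, and
\item the output that $\mathcal A$ produces for all $t$ in some interval $(t^*-\varepsilon,t^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Simulate $\mathcal A$ with $t$ unspecified. Maintain $t^-<t^+$, initially $-\infty$ and $+\infty$, such that $t^-\le t^*\le t^+$ and all answers given so far are correct for every $t\in(t^-,t^+)$. Finite endpoints are represented as affine functions of $z$.

Consider a batch. Questions that do not involve $t$ are already questions about $z$. Every other question has a root in $t$, which is an affine function of $z$. Comparing two such roots is again a sign question about $z$. Sort the roots with Batcher's network~\cite{batcher}, which sorts $k$ items in $O(\log^2k)$ batches of $O(k)$ comparisons. Discard duplicates and roots outside $(t^-,t^+)$. Perform a binary search among the rest, running $\mathcal A$ with the probed root substituted for $t$. Such a run is affine in $z$. If its bit is $0$, the root is at most $t^*$ and becomes $t^-$. If its bit is $1$, the root is at least $t^*$ and becomes $t^+$. After $O(\log n)$ runs, no root remains in the open interval, and the position of each root relative to the interval answers its question.

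When the simulation ends, the output of $\mathcal A$ is constant on $(t^-,t^+)$. If its bit is $0$, then $t^*=t^+$, and otherwise $t^*=t^-$. Now run $\mathcal A$ once more. Answer each question by its sign at $(t^*,z)$ or, if that is zero, by the opposite of the sign of its coefficient of $t$. These finitely many answers are correct for all $t$ slightly below $t^*$.

Each of the $\tO(1)$ batches of $\mathcal A$ has been replaced by $\tO(1)$ batches and $\tO(W)$ operations, as required.
\end{proof}

The second lemma realizes the range problem from the proof of Thm.~\ref{thm:lower} by gradient statistics.

\begin{lemma}\label{lem:range}
Fix an integer $\lambda\ge0$. Suppose that all $|t_k|$, $|a_k|$, $|b_k|$, and $|s|$ in the range problem are at most a known integer $W\ge2$ at all times. Then the problem can be simulated on a set of at most $n$ data points whose statistics are positive integers of $O(\log W)$ bits. Initialization takes $n$ insertions. Each later operation takes $O(1)$ insertions, deletions, and bound queries, and $O(\log W)$ additional time.
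\end{lemma}
\begin{proof}
We may assume that $W$ exceeds $\lambda$ and a sufficiently large absolute constant. Let $s$ be the most recent query value, initially $0$. Put $X=W^5$, $S=W^{13}$, and
\[
\theta_k=X+t_k,\qquad A_k=a_k-2sX,\qquad B_k=b_k-a_kX+sX^2 .
\]
Then $\theta_k=X(1+O(W^{-4}))$, $A_k=O(W^6)$, and $B_k=O(W^{11})$. The quantity to be minimized is
\[
z_k:=st_k^2+a_kt_k+b_k=s\theta_k^2+A_k\theta_k+B_k=O(W^3).
\]
With $x_0=y_0=\theta_0=0$, define for $1\le k\le n$
\[
x_k=S\theta_k-A_k,\qquad y_k=S\theta_k^2+2B_k-\lambda,\qquad (g_k,h_k)=(x_k-x_{k-1},\,y_k-y_{k-1}).
\]
Writing $\Delta_k=\theta_k-\theta_{k-1}\ge1$, we have
\[
g_k=S\Delta_k\bigl(1+O(W^{-7})\bigr),\qquad
h_k=S\Delta_k\bigl(\theta_k+\theta_{k-1}+O(W^{-2})\bigr).
\]
So the statistics are positive integers of $O(\log W)$ bits, and $h_k/g_k=\theta_k+\theta_{k-1}+O(W^{-2})$ is strictly increasing in $k$. For the set $I$ of these points, Prop.~\ref{prop:prefix} gives $1/\bnd(I)=\min_k(\lambda+y_k)/x_k^2$. A bound query therefore determines the minimum of the numbers
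\[
\rho_k=\frac S2\left(\frac{S(\lambda+y_k)}{x_k^2}-1\right)
=\frac{A_k\theta_k+B_k-A_k^2/(2S)}{(\theta_k-A_k/S)^2}
=\frac{z_k}{\theta_k^2}-s+O(W^{-11}).
\]
The last step uses $A_k^2/(S\theta_k^2)=O(W^{-11})$, $A_k/(S\theta_k)=O(W^{-12})$, and $z_k/\theta_k^2-s=O(W)$. It follows that
\[
X^2(\rho_k+s)=z_k\bigl(1+O(W^{-4})\bigr)+O(W^{-1})=z_k+O(W^{-1}),
\]
uniformly in $k$. Hence $\min_kz_k$ is the integer nearest to $X^2(\min_k\rho_k+s)$, which binary search finds in time $O(\log W)$.

For $k\ge2$, the pair $(g_k,h_k)$ depends only on the fixed positions and on the differences $a_k-a_{k-1}$ and $b_k-b_{k-1}$. We store these differences together with $a_1$ and $b_1$. A range update thus changes at most two data points, and a new value of $s$ changes only the first. Each change is one deletion followed by one insertion.
\end{proof}

\end{document}
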